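# ON THE RESOLUTION RANK OF AN OPTIMAL SUPERSATURATED DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The resolution rank of a design is the largest $p$ such that the intercept and the effects of any $p$ factors can be estimated together. In a design with $n$ runs and $k\ge 2n$ factors, the maximum correlation can certify a resolution rank of order $\sqrt n$ at best. We ask how large the resolution rank can actually be. For $n\le k\le n^{3/2-\varepsilon}$ factors at $s$ equally spaced levels, we prove that the optimum is within one of $n-1-\lfloor\log_s(k/n)\rfloor$. For $s\ge3$ this formula is exact unless $k/n$ is close to a power of $s$. For $s=2$ it is exact on more than half of the range, measured on a logarithmic scale. With high probability, a random design is optimal in these cases and within one of optimal in the others. The exponent $3/2$ is sharp for random designs: if $k=n^{\alpha}$ with $\alpha\ge3/2$, their resolution rank is asymptotic to $n/(2\alpha-2)$.

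*Key words:* Estimability; Projection; Random design; Resolution rank; Spark.

## 1 Introduction

A supersaturated design has too few runs to estimate every main effect. It is used in the hope that few factors are active. Since the experimenter does not know which ones, the design should remain of full rank on whatever small set of factors turns out to matter.

Following Booth and Cox (1962), most constructions aim at small correlations between columns (see Lin, 1993; Wu, 1993). Chen and Lin (1995) asked how many active factors such a design can tolerate. They showed that any $p$ columns are independent if the maximum correlation is below $1/(p-1)$, and they settled the case of equality for odd $p$. By the bound of Welch (1974), this condition forces $p=O(\sqrt n)$ when $k\ge2n$. Deng, Lin and Wang (1999) proposed the largest admissible $p$ itself as a design criterion, called it the resolution rank, and gave an upper bound for it.

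To our knowledge, the best attainable resolution rank has been known in general only up to a constant factor. The existence half of that estimate follows from Bshouty and Mazzawi (2015). The extreme case, in which all maximal minors are nonzero, was studied by Fukshansky, Needell and Sudakov (2019) and by Konyagin and Sudakov (2019). The former obtained $1.2938n$ columns with entries $0,\pm1$ by adding up singularity probabilities over all submatrices.

The singularity and corank of a single square random matrix are now well understood (Tikhomirov, 2020; Jain, Sah and Sawhney, 2021; Song and Wang, 2026; Hu, Song and Wu, 2026). However, a design with $k=n^{\alpha}$ factors has about $n^{(\alpha-1)n}$ nearly square projections, and all of them must be controlled at once.

We show that for $n\le k\le n^{3/2-\varepsilon}$ the best resolution rank of an $s$-level design is
$$n-1-\lfloor\log_s(k/n)\rfloor,$$
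with an error of at most one, and with no error on most of the range (Corollary 1). Thus doubling the number of two-level factors costs about one estimable effect. Random designs achieve this, and they stop doing so at $k=n^{3/2+o(1)}$ (Theorem 3).

The proof has two main parts. The first is an equidistribution result for the congruences satisfied by a random matrix, with an exceptional probability as small as $n^{-(1/2-o(1))n}$. It follows the "inversion of randomness" strategy of Tikhomirov (2020), but obtains the key count from a Fourier moment. It also uses the compressible vectors and least common denominators of Rudelson and Vershynin (2008).

The second part observes that a dependency among $p$ columns leaves a congruence with a large modulus among $p-1$ of them. This lets us use the randomness of a column in addition to that of the rows. The device of listing the large primes that divide a minor is taken from Nguyen and Wood (2022).

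## 2 Estimability and Level Structure

Fix $s\ge2$. Let $X$ be an $n\times k$ matrix with entries in $\{0,1,\ldots,s-1\}$, and consider the model
$$E(y)=\mu\mathbf 1+X\beta .$$
Because of the intercept, any other equally spaced coding is equivalent. In particular, $s=2$ covers the usual $\pm1$ designs.

Write $X_S$ for the columns indexed by $S$. The *resolution rank* $r(X)$ is the largest $p\le k$ such that $[\mathbf 1,X_S]$ has full column rank whenever $|S|=p$. Let $R_s(n,k)$ be the maximum of $r(X)$ over all designs.

Throughout, $\varepsilon>0$ is fixed and small, and $n$ is large. The positive constants $c,C$ depend only on the fixed parameters. We begin with two elementary limits that apply to every design.

**THEOREM 1** *(a) If $d$ is an integer with $0\le d\le\log n$ and $k\ge(1+\varepsilon)s^dn$, then $R_s(n,k)\le n-1-d$.*

*(b) If $k=n^{\alpha+o(1)}$ with $\alpha>1$, then $R_s(n,k)\le(1+o(1))\,n/(\alpha-1)$.*

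Proof: (a) Choose $d+1$ distinct runs at random. Suppose a column uses level $a$ exactly $n_a$ times. By convexity, it is constant on the chosen runs with probability at least
$$\sum_a\left(\frac{(n_a-d)_+}{n}\right)^{d+1}\ge s^{-d}\left(1-\frac{sd}{n}\right)^{d+1}=(1-o(1))s^{-d}.$$
Hence some $d+1$ runs agree in at least $n$ columns. If $S$ consists of $n-d$ of these, then $[\mathbf 1,X_S]$ has $n-d+1$ columns but at most $n-d$ distinct rows.

(b) This is the classical counting argument for coin weighing (Erdős and Rényi, 1963). Put $h=\lfloor r(X)/2\rfloor$, which we may assume is positive. The sums of $h$ columns are all distinct. For a random $h$-subset, each coordinate of the sum has variance at most $s^2h$. So at least half of the sums lie in a ball of radius $s\sqrt{2hn}$, which contains at most $(Cn)^{n/2}$ integer points. Thus $(k/n)^h\le\binom kh\le2(Cn)^{n/2}$. Q.E.D.

We shall see that repeated runs in a projection, as in part (a), are essentially the only obstruction when $k\le n^{3/2-\varepsilon}$.

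## 3 Arithmetic Structure of a Random Matrix

Put $L=\log n$ and $\chi(t)=\exp(2\pi it)$. Write $|w|$ for the Euclidean norm of $w$, and $\|w\|$ for its distance to the integer lattice.

A *level vector* is a random vector with independent coordinates, each uniform on $s$ consecutive integers in $[-s,s]$. The characteristic function of each coordinate has modulus
$$\psi(t)=\Big|\frac1s\sum_{a=0}^{s-1}\chi(at)\Big|\le\exp(-c\|t\|^2).\tag{1}$$
In particular, $\int_0^1\psi^g\le C/\sqrt g$ for $g\ge1$.

In this section,
$$nL^{-2}\le m\le n+1,\qquad m-2\le m'\le m.\tag{2}$$
Let $x$ be a level vector in $\mathbb Z^m$, and let $A$ be an $m'\times m$ matrix whose rows are independent copies of $x$. All estimates are uniform in these choices. Put
$$b=\lfloor nL^{-4}\rfloor,\qquad N_m=\lfloor s^{\,m-n/L^3}\rfloor .$$

We use the following theorem of Sárközy and Szemerédi (1965): if $q_1,\ldots,q_g$ are distinct positive numbers, a uniformly random subset of them has any prescribed sum with probability at most $Cg^{-3/2}$. The first lemma combines it with arguments of Odlyzko (1988) and Halász (1977).

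**LEMMA 1** *Let $K\subset\mathbb R^t$ be a rational subspace of dimension $j$. Suppose $K$ contains a vector $q$ whose coordinates are positive and take at least $b$ distinct values. Then every level vector $z$ satisfies $\mathrm{Prob}(z\perp K)\le s^{-j}$. If $j\le L^5$, then $\mathrm{Prob}(z\perp K)\le s^{-j}n^{-3/2+o(1)}$.*

Proof: Let $a_1,\ldots,a_t\in\mathbb Z^j$ be the columns of an integer matrix whose rows are a basis of $K$. They are nonzero and span $\mathbb R^j$, and the event is $\sum z_ia_i=0$. Choose $j$ independent $a_i$ and condition on the other coordinates of $z$. This gives the first bound.

For the second bound, remove a maximal independent subset from the list of the $a_i$, and do this $\lfloor b/(2j)\rfloor$ times. At most $b/2$ vectors are removed. The spans of the removed sets form a decreasing chain, so one subspace $V$ occurs $g\ge n^{1-o(1)}$ times. It contains every vector that was never removed. Put $j'=\dim V$.

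The terms with $a_i\notin V$ must have their sum in $V$. By the first argument, applied in $\mathbb R^j/V$, this has probability at most $s^{-(j-j')}$. Condition on those terms. The remaining terms must then have a prescribed sum.

Suppose $j'\ge3$. Identify $V\cap\mathbb Z^j$ with $\mathbb Z^{j'}$. A nonsingular integer matrix preserves the uniform measure on the torus. So Fourier inversion and Hölder's inequality over the $g$ bases bound the conditional probability by
$$\int_{[0,1]^{j'}}\prod_{a_i\in V}\psi(a_i\cdot\theta)\,d\theta\le\Big(\int_0^1\psi^g\Big)^{j'}\le s^{-j'}(Cs/\sqrt g)^3 .$$

Suppose $j'\le2$. Now $\sum_{a_i\in V}z_iq_i$ is prescribed, and it has at least $b/2$ distinct coefficients. Split the levels into adjacent pairs, with one left over if $s$ is odd, and condition on the part containing each $z_i$. Except with probability $e^{-cb}$, at least $b/4$ terms with distinct coefficients remain fair two-point variables. The Sárközy–Szemerédi theorem gives the bound $Cb^{-3/2}=s^{-j'}n^{-3/2+o(1)}$. Q.E.D.

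Let $G_N(t)=\sum_{q=0}^{N-1}\chi(qt)$, and let $F_N=|G_N|^2/N$ be the Fejér kernel. Define
$$\Phi_N(w)=E\,F_N(x\cdot w)=1+2\sum_{q=1}^{N-1}\Big(1-\frac qN\Big)f_q(w),\qquad f_q(w)=E\cos(2\pi q\,x\cdot w).$$
Since $F_N\ge0$ and $F_N=N$ on the integers,
$$\mathrm{Prob}(x\cdot w\in\mathbb Z)\le\Phi_N(w)/N.\tag{3}$$

**LEMMA 2** *Let $N\le N_m$. The set of $w\in[0,1]^m$ such that $\Phi_N(w)\ge1+1/(2L)$ and $\|qw\|\ge L-1$ for all $1\le q<N$ has volume at most $n^{-(3/2-o(1))m}$.*

Proof: Take $w$ in this set. By (1), $f_q^2\le n^{-7}$ for $1\le q<N$. Put $a_q=(1-q/N)f_q$ if $\sum f_q^2\le n^{-4}$, and put $a_q=f_q^2$ otherwise. In both cases,
$$\sum a_q\ge n^{-4},\qquad\sum a_q^2\le n^{-3}\Big(\sum a_q\Big)^2 .$$

Assign each $q<N$ independently and uniformly to one of $b$ classes. Let $\Sigma_i$ be the sum of the $a_q$ over class $i$. By Chebyshev's inequality, all $\Sigma_i$ are at least $(\sum a_q)/(2b)$ with probability at least $1-4b^2n^{-3}\ge1/2$. Hence the average of $\prod_i\Sigma_i^2$ over assignments is at least
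$$\tfrac12(2n^5)^{-2b}=n^{-o(m)}.$$
It therefore suffices to prove $\int\prod_i\Sigma_i^2\,dw\le n^{-(3/2-o(1))m}$ for each fixed assignment and each of the two formulas for $a_q$. The integral is over all of $[0,1]^m$.

Expand the product. Each term is $f_{q_1}\cdots f_{q_t}$ times a coefficient in $[0,1]$, where $t=2b$ or $t=4b$. The tuples $q=(q_1,\ldots,q_t)$ that occur are distinct, and each takes at least $b$ distinct values. Moreover,
$$\int f_{q_1}\cdots f_{q_t}\,dw=\mathrm{Prob}(Zq=0),$$
where the columns of the $m\times t$ matrix $Z$ are independent copies of $x$ multiplied by independent random signs. So the integral is at most the expected number of such tuples in $\ker Z$.

Condition on the signs, so that the rows of $Z$ are independent level vectors. The kernel of $Z$ is already the kernel of some set of at most $t$ rows. Fix this set, in at most $2^m$ ways, and condition on its rows. If their kernel has dimension $j$, it contains at most $N^j$ of our tuples. If it contains any, Lemma 1 applies to each of the other rows. Now
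$$N^js^{-j(m-t)}\le s^{-jn/(2L^3)}.$$
For $j>L^5$ this is below $n^{-2m}$. For $j\le L^5$ it is at most $1$, and Lemma 1 supplies the further factor $n^{-(3/2-o(1))(m-t)}$. Since $t=o(m)$, the lemma follows. Q.E.D.

Let $\Lambda(A)=\{w\in\mathbb R^m:Aw\in\mathbb Z^{m'}\}$. This is a group containing $\mathbb Z^m$. The next lemma turns volume bounds into statements about $\Lambda(A)$.

Given $N\le N_m$, put $h=1/(N\sqrt nL^2)$ and let $\xi$ be uniform on $[-h,h]^m$. Consider the condition
$$\Phi_M(w)\le2\quad\text{for all }1\le M<N.\tag{4}$$

**LEMMA 3** *(a) Under (4), $\Phi_N(w)\le3$ and $E_\xi\big(\sqrt{\Phi_N(w+\xi)}-\sqrt{\Phi_N(w)}\big)^2\le CL^{-4}$.*

*(b) Let $B\subset\mathbb R^m$ be a fixed Borel set. The probability that some $w\in\Lambda(A)$ satisfies both (4) and $\mathrm{Prob}_\xi(w+\xi\in B)\ge1/2$ is at most $n^{(1/2+o(1))m}\,\mathrm{vol}(B)$.*

Proof: (a) The $L^2$ norm of $G_M(x\cdot w)$ is $\sqrt{M\Phi_M(w)}$. Since $|G_N|\le|G_{N-1}|+1$,
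$$\sqrt{N\Phi_N(w)}\le\sqrt{2(N-1)}+1\le\sqrt{3N}.$$
Summation by parts gives
$$|G_N(t+\zeta)-G_N(t)|\le2\pi|\zeta|\sum_{M<N}|G_M(t)| .$$
Take $t=x\cdot w$ and $\zeta=x\cdot\xi$. For every value of $x$ we have $E_\xi\zeta^2\le CN^{-2}L^{-4}$. Hence the left side has $L^2$ norm at most $C\sqrt NL^{-2}$ with respect to $(x,\xi)$. The triangle inequality completes (a).

(b) Suppose such a $w$ exists. By (a) and Hoeffding's inequality, with probability $1-o(1)$ over $\xi$ we have $\Phi_N(w+\xi)\le4$ and $|a\cdot\xi|\le1/(4N)$ for every row $a$ of $A$. Since $a\cdot w$ is an integer, the latter gives $F_N(a\cdot(w+\xi))\ge N/2$. Therefore
$$\int_{B\cap\{\Phi_N\le4\}}\prod_aF_N(a\cdot w')\,dw'\ge\tfrac14(2h)^m(N/2)^{m'} .$$
The rows are independent, so the left side has expectation at most $4^{m'}\mathrm{vol}(B)$. Apply Markov's inequality and use $N^{m-m'}\le s^{2m}$. Q.E.D.

We need three definitions.

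- A nonzero vector $w$ is *compressible* if it is within distance $L^{-6}|w|$ of a vector with at most $nL^{-6}$ nonzero coordinates. Other nonzero vectors are *incompressible*.
- A vector $w$ is *degenerate* if, for some integer $q$ and integer vector $z$, the vector $qw-z$ is compressible, has norm at most $L$, and has all coordinates in $[-\frac12,\frac12]$.
- The matrix $A$ is *regular* if it has properties (i) and (ii) below, where $\mathrm{ord}(w)$ is the order of $w$ in $\mathbb R^m/\mathbb Z^m$.

(i) Every nondegenerate $w\in\Lambda(A)$ satisfies
$$\mathrm{Prob}_x(x\cdot w\in\mathbb Z)\le\frac{1+1/L}{\min\{\mathrm{ord}(w),N_m\}}.$$

(ii) Every incompressible $v\in\mathbb Z^m$ with $Av=0$ satisfies $|v|\ge N_m$ and $\mathrm{Prob}_x(x\cdot v=0)\le2/N_m$.

**LEMMA 4** *The matrix $A$ is regular except with probability $n^{-(1/2-o(1))m}$.*

Proof: Let $D(w)$ be the least positive integer $q$ with $\|qw\|\le L$. We first show that, except with probability $n^{-(1-o(1))m}$,
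$$\Phi_N(w)\le1+1/L\quad\text{for all }w\in\Lambda(A)\text{ and }N\le\min\{D(w),N_m\}.\tag{5}$$

Suppose $w$ violates (5). We may take $w\in[0,1]^m$. Choose $N$ minimal, so that (4) holds. By Lemma 3(a), $\Phi_N(w+\xi)\ge1+1/(2L)$ with probability $1-o(1)$. Also $\|q(w+\xi)\|\ge L-1$ for $1\le q<N$. Let $B$ be the periodic extension to $[-1,2]^m$ of the set in Lemma 2. Apply Lemma 3(b) and sum over the $N_m=n^{o(m)}$ values of $N$. This proves the claim.

Next we show that, except with a further probability $n^{-(1/2-o(1))m}$,
$$D(w)>N_m\quad\text{for all incompressible }w\in\Lambda(A)\text{ with }L^7\le|w|\le2L^7 .\tag{6}$$

Delete the $\lfloor nL^{-6}\rfloor$ largest coordinates of such a $w$. What remains has norm greater than $L$, and its entries are at most $2L^{10}/\sqrt n$ in absolute value. Hence $D(w)>\sqrt n/(4L^{10})$.

Suppose that (5) holds and $D(w)=N\le N_m$. Then (4) holds, and $w+\xi$ always lies in
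$$B=\{w':|w'|\le3L^7,\ \|Nw'\|\le2L\}.$$
This set is covered by balls of radius $2L/N$ centred at the points $z/N$, where $z\in\mathbb Z^m$ and $|z|\le4NL^7$. Since $\sqrt m\le5NL^{10}$, there are at most $(CNL^{10}/\sqrt m)^m$ such $z$. Thus
$$\mathrm{vol}(B)\le(CL^{11}/m)^m=n^{-(1-o(1))m}.$$
Lemma 3(b), summed over $N$, proves the second claim.

Now assume (5) and (6). For (i), put $N=\min\{\mathrm{ord}(w),N_m\}$. If $D(w)\ge N$, use (5) and (3). Otherwise, subtract from $D(w)w$ a nearest integer vector. The result is a nonzero element of $\Lambda(A)$ of norm at most $L$. It is incompressible because $w$ is not degenerate. Some integer multiple $w^*$ of it has norm in $[L^7,2L^7]$, and $x\cdot w\in\mathbb Z$ implies $x\cdot w^*\in\mathbb Z$. By (6), (5) and (3), the last event has probability at most $(1+1/L)/N_m$.

For (ii), an incompressible integer vector has $|v|\ge\sqrt nL^{-3}$. Put $q=\lfloor|v|/L^7\rfloor$ and $w=v/q$. Then (6) applies to $w$, so $|v|\ge q\ge D(w)>N_m$. The probability bound follows from (5) and (3). Q.E.D.

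## 4 Identifiability

A *random design* has independent entries, uniform on $\{0,\ldots,s-1\}$. We assume $n\le k\le n^{O(1)}$. "With high probability" means with probability $1-o(1)$.

The theorems are stated for $n$ runs. **In the lemmas and in the proofs of Theorems 2 and 3, $X$ has $n+1$ runs**, numbered $0,\ldots,n$. This shift is absorbed by decreasing $\varepsilon$.

Let $Y$ be the $n\times k$ matrix with $Y_{ij}=X_{ij}-X_{0j}$. Then $[\mathbf 1,X_S]$ has full column rank if and only if $Y_S$ does. Given run $0$, the rows of $Y$ are independent copies of a level vector. Probabilities involving a row of $Y$, and regularity of a submatrix $Y_{I,S}$, refer to this conditional distribution.

Let $\bar X$ be $X$ with $(s-1)/2$ subtracted from each entry. For fixed $S$ with $|S|\le n$, the standard net bound gives $\mathrm{Prob}(\|\bar X_S\|_{\rm op}>L\sqrt n)\le e^{-cL^2n}$. There are $e^{O(Ln)}$ such sets. So with high probability,
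$$\|\bar X_S\|_{\rm op}\le L\sqrt n\quad\text{whenever }|S|\le n.\tag{7}$$

**LEMMA 5** *With high probability, no group $\Lambda(Y_S)$ with $|S|\le n$ contains a degenerate vector. In particular, every nonzero null vector of such a $Y_S$ is incompressible.*

Proof: The second statement follows from the first by scaling. If the first fails, some $\Lambda(Y_S)$ contains a compressible $w$ with $|w|\le L$ and all coordinates in $[-\frac12,\frac12]$. By doubling repeatedly if necessary, we may also assume $|w|\ge1/4$. All entries of $\bar X_Sw$ are congruent modulo $1$ to one number $\sigma\in[0,1)$.

Keep the $\lfloor nL^{-6}\rfloor$ largest coordinates of $w$. Round them, and $\sigma$, towards zero to multiples of $1/n$. This gives one of $e^{o(n)}$ pairs $(\tilde w,\tilde\sigma)$ in $\mathbb R^k\times\mathbb R$, with $|w-\tilde w|\le2L^{-5}$. By (7), all but $o(n)$ rows $\bar x$ of $\bar X$ satisfy
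$$\|\bar x\cdot\tilde w-\tilde\sigma\|\le2L^{-2}.$$

For a fixed pair, let $\theta$ be the probability that one row does so. Since $|\tilde w|\ge1/5$, (1) gives
$$2\theta-1-o(1)\le|E\chi(\bar x\cdot\tilde w)|\le e^{-c/25}.$$
So $\theta$ is bounded away from $1$, and the pair has probability at most $e^{-cn}$. Sum over the pairs. Q.E.D.

The corresponding statement for relations among runs is false, since runs can coincide in a projection. The next lemma is the substitute. Its hypothesis matches the bound in Theorem 1(a).

**LEMMA 6** *Let $0\le d\le L-1$ and $k\le(1-\varepsilon)s^{d+1}n$. With high probability, the following holds for every set $T$ of $n-d-1$ factors such that $[\mathbf 1,X_T]$ has full column rank. Some incompressible $u\in\mathbb Z^{n+1}$ with at least $d$ zero coordinates is orthogonal to all columns of $[\mathbf 1,X_T]$.*

Proof: The orthogonal complement $U$ of these columns has dimension $d+1$. Let the rows of $W$ be an orthonormal basis of $U$. For a set $J$ of $d$ runs, let $\omega_J\in\mathbb R^{d+1}$ be the vector of signed maximal minors of the corresponding columns of $W$. The Cauchy–Binet formula gives
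$$\sum_J(g\cdot\omega_J)^2=|g|^2\quad\text{for all }g,\qquad\text{and so}\qquad\sum_J|\omega_J|^2=d+1 .$$

For $\omega_J\ne0$, put $u^J=W'\omega_J/|\omega_J|$. This unit vector spans the rational line of vectors in $U$ that vanish on $J$. By the display, every unit vector in $U$ has inner product at least $(d+1)^{-1/2}$ with some $\pm u^J$. Hence the convex hull of the $\pm u^J$ contains the ball of that radius in $U$. By Carathéodory's theorem, each row of $W$ is $\sqrt{d+1}$ times a convex combination of at most $d+2$ of them.

Suppose that every $u^J$ is compressible. Then $W$ is within Frobenius distance $2L^{-5}$ of a matrix $\tilde W$ that has at most $2nL^{-5}$ nonzero entries in each row, all multiples of $1/n$. There are $e^{o(n)}$ such matrices, and their singular values are at least $1/2$. Since $W\bar X_T=0$, (7) shows that $n-o(n)$ columns $\bar x$ of $\bar X$ satisfy
$$|\tilde W\bar x|\le L^{-2}.\tag{8}$$

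We claim that, for fixed $\tilde W$, a column satisfies (8) with probability at most $s^{-(d+1)}$. The number of such columns is then binomial with mean at most $(1-\varepsilon)n$. It reaches $n-o(n)$ with probability at most $e^{-cn}$, and summing over $\tilde W$ proves the lemma.

To prove the claim, choose columns of $\tilde W$ one at a time, each at distance more than $3L^{-2}$ from the span of those already chosen, for as long as possible. Suppose $t$ are chosen, with span $V$. Every nonzero integer combination of them has norm greater than $3L^{-2}$. So, given the other coordinates of $\bar x$, (8) has probability at most $s^{-t}$.

Put $f=d+1-t$. If $f=0$ we are done. Otherwise, let $a_i$ be the projections of the columns of $\tilde W$ on $V^\perp$. The vector $y=\sum\bar x_ia_i$ depends only on the other coordinates, and (8) requires $|y|\le L^{-2}$. We have $|a_i|\le3L^{-2}$ and $\sum(g\cdot a_i)^2\ge|g|^2/4$ for $g\in V^\perp$.

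Let $g$ be standard normal on $V^\perp$, and let $\tau$ be a large constant. If $|g|\le L$, then $|\tau g\cdot a_i|\le1/2$ for all $i$. So (1) gives
$$\begin{aligned}
\mathrm{Prob}(|y|\le L^{-2})&\le2Ee^{-2\pi^2\tau^2|y|^2}=2E\chi(\tau g\cdot y)\le2E\prod_i\psi(\tau g\cdot a_i)\\
&\le2(1+c\tau^2)^{-f/2}+2\,\mathrm{Prob}(|g|>L)\le s^{-f},
\end{aligned}$$
where the last step uses $1\le f\le L$. This proves the claim. Q.E.D.

If $k\le n^{3/2-\varepsilon}$, then for each shape $m'\times m$ in (2), the matrices $Y$ and $X'$ have at most $n^{(1/2-\varepsilon+o(1))m}$ submatrices of that shape. By Lemma 4, with high probability,
$$\text{all submatrices of }Y\text{ and of }X'\text{ with a shape in (2) are regular.}\tag{9}$$
This is where the exponent $3/2$ enters.

Call a prime $\ell$ *large* if $\ell>\exp(n/L^3)$. By Hadamard's inequality, a nonzero minor of $Y$ has at most $L^5$ large prime factors, counted with multiplicity. A *circuit* over a field is a minimal dependent set of columns of $Y$ over that field.

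**LEMMA 7** *With high probability, there is no circuit of size below $nL^{-2}$ over $\mathbb Q$ or modulo any large prime. If $k\le n^{3/2-\varepsilon}$, the same holds for all sizes up to $n-\sqrt n$.*

Proof: Let $S$ be a circuit of size $p$. If it is a circuit over $\mathbb Q$, choose a set $I$ of $p-1$ rows such that $Y_{I,S}$ has rank $p-1$. This submatrix determines the relation $v$ up to a scalar.

Otherwise, $S$ is a circuit modulo a large prime $\ell$ and is independent over $\mathbb Q$. Choose $p-1$ rows of $Y_S$ that are independent modulo $\ell$, and add one row to obtain a nonsingular matrix $Y_{I,S}$. Then $\ell$ divides its determinant. The submatrix and $\ell$ determine the relation $v$ modulo $\ell$ up to a scalar.

In either case, $Y_{I,S}$ determines a list of at most $L^5$ candidate relations, and the remaining rows must all satisfy one of them. There are at least $n-p$ remaining rows. Each satisfies a given candidate with probability at most $1/s$. For $p<nL^{-2}$ there are only $e^{o(n)}$ pairs $(S,I)$, which proves the first statement.

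For larger $p$, assume (9) and the conclusion of Lemma 5. Apply (ii) to $v$, or (i) to $v/\ell\in\Lambda(Y_S)$. It follows that we need only consider candidates that a row satisfies with probability at most $2\exp(-n/L^3)$. There are at least $\sqrt n$ remaining rows and $e^{O(Ln)}$ pairs $(S,I)$, so the union bound tends to zero. Q.E.D.

We can now prove the main theorem. Put
$$\kappa_s=\min\{s,\ s^2/e\},$$
so that $\kappa_2=4/e$ and $\kappa_s=s$ for $s\ge3$.

**THEOREM 2** *Let $n\le k\le n^{3/2-\varepsilon}$, and let $d\ge0$ be an integer with $k\le(1-\varepsilon)\kappa_ss^dn$. Then, with high probability, a random design with $n$ runs has $r(X)\ge n-1-d$.*

Proof: We may take $d$ minimal, so that $d\le L-1$. With $n+1$ runs, we must exclude circuits over $\mathbb Q$ of size $p\le n-d$. We bound the probability that such a circuit exists while (9) and the conclusions of Lemmas 5–7 hold.

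By Lemma 7, $p>n-\sqrt n$. For such $p$,
$$\binom kp\le e^{o(n)}(ek/n)^n\le e^{o(n)}(1-\varepsilon)^ns^{(d+2)n}.\tag{10}$$
So it suffices to obtain the bound $s^{-(d+2)n}e^{o(n)}$ for each fixed set $S$ of size $p$. Note that $\log N_m=n\log s-O(n/L^3)$ whenever $m=n-O(\sqrt n)$. Errors of this size remain $o(n)$ after multiplication by $d+2$.

Suppose $S$ is a circuit, and let $v$ be its relation, scaled to have coprime integer coordinates. It is incompressible by Lemma 5. Fix a set $I$ of $p-1$ rows such that $Y_{I,S}$ has rank $p-1$. There are $e^{o(n)}$ choices of $I$.

If $p<n-d$, at least $d+2$ rows lie outside $I$. By (ii), we need only consider $Y_{I,S}$ for which each of these rows is orthogonal to $v$ with probability at most $2/N_p$. This gives the required bound.

Now let $p=n-d$ and $m=p-1$. Only $d+1$ rows lie outside $I$, so we must gain a further factor $s^{-n}$ from a column.

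*Step 1: choosing the column.* By (ii), $|v|\ge N_p$. By incompressibility, more than $nL^{-6}$ coordinates satisfy $|v_j|\ge|v|/n$. Modulo a large prime, $v$ is a nonzero relation. By Lemma 7, that prime divides fewer than $\sqrt n$ of its coordinates.

Fix a nonzero $m\times m$ minor $\Delta$ of $Y_{I,S}$. Since $L^5\sqrt n<nL^{-6}$, there is a $j\in S$ such that $|v_j|\ge N_p/n$ and no large prime divides both $v_j$ and $\Delta$. Fix $j$, at the cost of a factor $n$. Put $T=S\setminus\{j\}$ and $A=Y_{I,T}$.

Since $v_j\ne0$, the matrix $A$ is nonsingular. Thus $\Gamma=\Lambda(A)/\mathbb Z^m$ is a group of order $|\det A|$. If a large prime $\ell$ divides $v_j$, then $Y_{I,S}$ has rank $m$ modulo $\ell$, so $A$ has rank at least $m-1$ modulo $\ell$. Hence the Sylow $\ell$-subgroup of $\Gamma$ is cyclic.

*Step 2: a congruence among the other columns.* The vector $w=v_T/v_j$ satisfies $Y_Tw=-Y_j$. So $w\in\Lambda(Y_T)$, and $\mathrm{ord}(w)=|v_j|$.

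Let $Q_2$ be the product of the large prime factors of $v_j$, with multiplicity. Let $Q_1$ be the greatest divisor of $|v_j|/Q_2$ that is at most $N_m$. Either $Q_1Q_2=|v_j|$, or multiplying $Q_1$ by some prime that is not large takes it above $N_m$. In both cases,
$$Q_1Q_2\ge N_m\exp(-n/L^3).$$

Let $H_1$ and $H_2$ be the subgroups of orders $Q_1$ and $Q_2$ in the cyclic subgroup of $\Gamma$ generated by $w$. For a subgroup $H$ of $\mathbb R^m/\mathbb Z^m$, say that $x$ *annihilates* $H$ if $x\cdot h\in\mathbb Z$ for all $h\in H$. Let $\nu(H)$ be the probability of this for a row $x$ of $Y_T$. By Lemma 5 and (i), applied to generators,
$$\nu(H_1)\le\frac{1+1/L}{|H_1|},\qquad\nu(H_1+H_2)\le\frac{2\exp(n/L^3)}{N_m}.\tag{11}$$

*Step 3: there are few possible congruences.* Let $\mathcal H(A)$ be the family of all sums $H_1+H_2$ that satisfy (11), where

- $H_1$ is a cyclic subgroup of $\Gamma$ of order at most $N_m$, and
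- $H_2$ is a subgroup of the sum of those Sylow subgroups of $\Gamma$ that are cyclic and belong to large primes.

Take $\mathcal H(A)$ to be empty if $A$ is singular. This family does not depend on column $j$.

There are at most $2^{L^5}$ choices of $H_2$. The torus has at most $Q^m/\varphi(Q)$ cyclic subgroups of order $Q$, where $\varphi$ is Euler's function. A fixed subgroup $H_1$ is annihilated by all rows of $A$ with probability $\nu(H_1)^m$. Since $\varphi(Q)\ge Q/(1+\log_2Q)$,
$$E|\mathcal H(A)|\le2^{L^5}(1+1/L)^m\sum_{Q\le N_m}\frac1{\varphi(Q)}=e^{o(n)} .$$

Let $E_1$ be the event that the $d+1$ rows of $Y_T$ outside $I$ all annihilate one member of $\mathcal H(A)$. By Steps 1 and 2, our circuit implies $E_1$. This event depends only on $X_T$, and by (11),
$$\mathrm{Prob}(E_1)\le e^{o(n)}\left(\frac{2\exp(n/L^3)}{N_m}\right)^{d+1}=s^{-(d+1)n}e^{o(n)} .$$

*Step 4: the deleted column.* Take the vector $u$ given by Lemma 6 for $T$, and delete $d$ of its zero coordinates. The result is an incompressible null vector of an $m\times(m+2)$ submatrix of $X'$. By (9) and (ii), the span of $[\mathbf 1,X_T]$ contains at most a fraction $2/N_{m+2}$ of all possible columns.

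Let $E_2$ be the event that the span has this property and contains $X_j$. Our circuit implies $E_2$, and
$$\mathrm{Prob}(E_2\mid X_T)\le2/N_{m+2}=s^{-n}e^{o(n)} .$$
Therefore $\mathrm{Prob}(E_1\cap E_2)\le s^{-(d+2)n}e^{o(n)}$, as required. Q.E.D.

**COROLLARY 1** *Let $n\le k\le n^{3/2-\varepsilon}$ and $d=\lfloor\log_s(k/n)\rfloor$, with $n$ sufficiently large.*

*(a) We have $|R_s(n,k)-(n-1-d)|\le1$. With high probability, a random design has $r(X)\ge R_s(n,k)-1$.*

*(b) If $1+\varepsilon\le k/(s^dn)\le(1-\varepsilon)\kappa_s$, then*
$$R_s(n,k)=n-1-d,$$
*and a random design attains this value with high probability.*

Proof: Part (b) combines Theorems 1(a) and 2. For (a), first suppose $k/(s^dn)\le1.2$. Theorem 2 gives $r(X)\ge n-1-d$. Theorem 1(a), with $d-1$ in place of $d$, gives $R_s(n,k)\le n-d$; this bound is trivial when $d=0$.

Otherwise, Theorem 1(a) gives $R_s(n,k)\le n-1-d$. Theorem 2, with $d+1$ in place of $d$, gives $r(X)\ge n-2-d$. Q.E.D.

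Beyond $n^{3/2}$ factors, a different obstruction appears in a random design: two disjoint sets of columns have the same sum.

**THEOREM 3** *If $k=n^{\alpha+o(1)}$ with fixed $\alpha\ge3/2$, then a random design satisfies $r(X)/n\to1/(2\alpha-2)$ in probability.*

Proof: Put $\gamma=1/(2\alpha-2)\le1$. For the lower bound, Lemma 7 leaves only circuits $S$ of size $nL^{-2}\le p\le(\gamma-\varepsilon)n$. Choose $I$ and $v$ as before. By Lemma 5, we may assume that $v$ is incompressible. The number of pairs $(S,I)$ is at most
$$n^{(\alpha-1)p+o(n)}\le n^{(1/2-\varepsilon/2+o(1))n}.$$

The case in which $Y_{I,S}$ is regular contributes at most $(2/N_p)^{\varepsilon n}$ for each pair, which is negligible. By Lemma 4, $Y_{I,S}$ fails to be regular with probability at most $n^{-(1/2-o(1))p}$. Even then, all coordinates of $v$ are nonzero. By Hölder's inequality, each other row is orthogonal to $v$ with probability at most $\int_0^1\psi^p\le C/\sqrt p$. So this case contributes at most $n^{-(1/2-o(1))n}$ for each pair. The union bound tends to zero.

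For the upper bound we may assume $\alpha>3/2$. Take an even $p=(\gamma+\varepsilon)n+O(1)$, and form $p$ disjoint groups of $g=\lfloor k/p\rfloor$ factors. Let $Z$ count the choices $(j_1,\ldots,j_p)$, one factor from each group, with $\sum_i(-1)^iX_{j_i}=0$. We show that $EZ^2/(EZ)^2\to1$, so that $Z>0$ with high probability.

Let $S_t$ be a sum of $t$ independent centred levels, and put $P_t(z)=\mathrm{Prob}(S_t=z)$. Then
$$P_p(0)=\sum_zP_{p/2}(z)^2\ge c/\sqrt p,\qquad\max_zP_t(z)\le C/\sqrt{t+1}.$$
Two independent uniform choices share $J$ factors, where $J$ is binomial with parameters $p$ and $1/g$. Hence
$$\frac{EZ^2}{(EZ)^2}=E\lambda_J^{\,n+1},\qquad\lambda_j=\frac{E\,P_{p-j}(S_j)^2}{P_p(0)^2}\le C\sqrt{\frac p{p-j+1}},$$
where we used $E\,P_{p-j}(S_j)=P_p(0)$.

By symmetry, Fourier inversion and (1), on the lattice coset carrying $S_t$ the value $P_t(z)$ is within $Cz^2t^{-3/2}$ of a number that does not depend on $z$. For $j\le p/2$, the variance of $P_{p-j}(S_j)$ is therefore at most $Cj^2p^{-3}$. It follows that $\lambda_j^{n+1}\le\exp(Cj^2/n)$ for these $j$.

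Fix $a$ with $\max\{2-\alpha,0\}<a<1/2$, and split the expectation into four ranges.

- For $j\le n^a$, we have $\lambda_j^{n+1}=1+o(1)$.
- For $n^a<j\le p/2$, we have $\mathrm{Prob}(J=j)\le(ep/(gj))^j\le n^{-cj}$, while $\lambda_j^{n+1}\le e^{Cj}$.
- For $p/2<j\le p-p/L$, the probability is at most $2^pg^{-p/2}$, while $\lambda_j^{n+1}\le(CL)^n$.
- For $j>p-p/L$, the probability is at most $2^pg^{-(1-1/L)p}\le n^{-(1/2+\varepsilon/3)n}$, while $\lambda_j^{n+1}\le n^{(1/2+o(1))n}$.

The last three ranges contribute $o(1)$. Q.E.D.

## 5 Remarks

The resolution rank also governs the search for the active factors. By the argument of Srivastava (1975), $E(y)$ determines $\beta$ among all vectors with at most $p\le k/2$ nonzero entries if and only if $r(X)\ge2p$. In the range of Corollary 1, the largest number of active factors that can always be identified is therefore $\frac12\{n-\log_s(k/n)\}+O(1)$.

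These results concern estimability and identifiability. They do not bound the variances of the estimates, which may be very large for nearly saturated projections. We have also not required exactly balanced columns. Theorem 1 applies to balanced designs as well, but the random designs are balanced only approximately.

Two gaps remain. First, for $s=2$ the exact value in Corollary 1(b) covers fractional parts of $\log_2(k/n)$ strictly between $0$ and $\log_2(4/e)\approx0.557$. Elsewhere we obtain two consecutive possible values. The loss comes from the factor $e^n$ in (10). The extra gain $s^{-n}$ from the deleted column absorbs this factor completely only when $s\ge3$.

Second, Theorem 3 shows that $3/2$ is the critical exponent for random designs, but a carefully constructed design might do better. For $k=n^\alpha$ with $\alpha\ge3/2$, Theorems 1(b) and 3 place $R_s(n,k)/n$ asymptotically between $1/(2\alpha-2)$ and $\min\{1,1/(\alpha-1)\}$. We do not know whether a resolution rank of $n-o(n)$ is attainable for any $\alpha$ in $(3/2,2]$.

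## References

Booth, K.H.V. and Cox, D.R. (1962), "Some Systematic Supersaturated Designs," *Technometrics*, **4** 489-495.

Bshouty, N.H. and Mazzawi, H. (2015), "On Parity Check (0,1)-Matrix over $\mathbb Z_p$," *SIAM Journal on Discrete Mathematics*, **29** 631-657.

Chen, J. and Lin, D.K.J. (1995), "On the Identifiability of a Supersaturated Design," *IIQP Research Report*, **RR-95-01**, University of Waterloo.

Deng, L.Y., Lin, D.K.J. and Wang, J. (1999), "A Resolution Rank Criterion for Supersaturated Designs," *Statistica Sinica*, **9** 605-610.

Erdős, P. and Rényi, A. (1963), "On Two Problems of Information Theory," *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, **8** 229-243.

Fukshansky, L., Needell, D. and Sudakov, B. (2019), "An Algebraic Perspective on Integer Sparse Recovery," *Applied Mathematics and Computation*, **340** 31-42.

Halász, G. (1977), "Estimates for the Concentration Function of Combinatorial Number Theory and Probability," *Periodica Mathematica Hungarica*, **8** 197-211.

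Hu, X., Song, Z. and Wu, X. (2026), "Sharp Singularity Asymptotics for Discrete Random Matrices," arXiv:2609.39463.

Jain, V., Sah, A. and Sawhney, M. (2021), "Singularity of Discrete Random Matrices," *Geometric and Functional Analysis*, **31** 1160-1218.

Konyagin, S. and Sudakov, B. (2019), "An Extremal Problem for Integer Sparse Recovery," arXiv:1904.08661.

Lin, D.K.J. (1993), "A New Class of Supersaturated Designs," *Technometrics*, **35** 28-31.

Nguyen, H.H. and Wood, M.M. (2022), "Random Integral Matrices: Universality of Surjectivity and the Cokernel," *Inventiones Mathematicae*, **228** 1-76.

Odlyzko, A.M. (1988), "On Subspaces Spanned by Random Selections of ±1 Vectors," *Journal of Combinatorial Theory A*, **47** 124-133.

Rudelson, M. and Vershynin, R. (2008), "The Littlewood–Offord Problem and Invertibility of Random Matrices," *Advances in Mathematics*, **218** 600-633.

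Sárközy, A. and Szemerédi, E. (1965), "Über ein Problem von Erdős und Moser," *Acta Arithmetica*, **11** 205-208.

Song, Z. and Wang, H. (2026), "Rank Deficiency of Bernoulli Random Matrices for Growing Corank," arXiv:2607.00495.

Srivastava, J.N. (1975), "Designs for Searching Non-negligible Effects," in *A Survey of Statistical Design and Linear Models*, North-Holland, 507-519.

Tikhomirov, K. (2020), "Singularity of Random Bernoulli Matrices," *Annals of Mathematics*, **191** 593-634.

Welch, L.R. (1974), "Lower Bounds on the Maximum Cross Correlation of Signals," *IEEE Transactions on Information Theory*, **20** 397-399.

Wu, C.F.J. (1993), "Construction of Supersaturated Designs Through Partially Aliased Interactions," *Biometrika*, **80** 661-669.
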